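\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dto}{\stackrel{\mathcal D}{\to}}

\begin{document}

\title[Functional time series with increasing number of projections]
{Functional time series with increasing number of projections:\\
when serial dependence needs no correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for a change in the mean of a sequence of curves are commonly computed
from $d$ estimated functional principal components (FPC's). For fixed $d$,
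serial dependence alters their null distribution, and the standard remedy is
to estimate a long--run covariance. We show that for a broad class of time
series no remedy is needed if $d$ increases with the sample size $N$. Suppose
that the curves are driven by a possibly hidden Markov chain whose transition
density satisfies a minorization and a square integrability condition. Then
the uncorrected two--parameter CUSUM process of Fremdt, Horv\'ath, Kokoszka
and Steinebach has the same parameter--free Gaussian limit as for independent
curves. This holds for every $d\to\infty$ with $d=o(N)$, under slightly more
than two moments of the scores and a mild bound on the tail of the spectrum.
No separation of the eigenvalues is required. The range of $d$ is optimal, and
the exponent two in the integrability condition cannot be lowered. The proof
uses no expansion of the estimated eigenfunctions. It rests on regeneration
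and on a bound for permanents, which limits what the unordered sample can
reveal about the order of the observations.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{s:intro}

Curves recorded one after another, such as annual temperature profiles or
daily price curves, are seldom independent. Much of the theory of functional
time series is therefore concerned with repairing procedures that were
designed for random samples. This paper shows that one of the basic procedures
of the field repairs itself when it is given more principal components. We
begin with the result and then relate it to earlier work.

Let $X_1,\ldots,X_N$ be random elements of $L^2[0,1]$ with sample mean
$\bar X_N$ and sample covariance operator
$\hat C=N^{-1}\sum_i(X_i-\bar X_N)\otimes(X_i-\bar X_N)$. Let
$\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat v_1,\hat v_2,\ldots$ be its
eigenvalues and eigenfunctions, and let
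$\hat\eta_{i,j}=\la X_i-\bar X_N,\hat v_j\ra$ be the scores. To make the
change--point test of \citet{BGHK} insensitive to the number $d$ of FPC's,
\citet{FHKS} introduced the process
\begin{equation}\label{Z}
\hat Z_N(u,x)=\frac1{d^{1/2}}\sum_{j=1}^{\lfloor du\rfloor}
\biggl\{\frac1{N\hat\lambda_j}
\Bigl(\sum_{i=1}^{\lfloor Nx\rfloor}\hat\eta_{i,j}\Bigr)^2-x(1-x)\biggr\},
\quad 0\le u,x\le1 .
\end{equation}
For independent curves and slowly increasing $d$ they proved that
\begin{equation}\label{limit}
\hat Z_N\ \dto\ \Gamma\quad\mbox{in }{\mathcal D}[0,1]^2,
\end{equation}
where $\Gamma$ is the continuous centered Gaussian process with
\[
E\Gamma(u,x)\Gamma(v,y)=2\min(u,v)\{\min(x,y)-xy\}^2 .
\]
Their conditions involve the gaps between all of the first $d$ eigenvalues.
For Brownian curves they require $d=o(N^{1/320})$.

Two questions are left open. How many projections can really be used? And what
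must be changed when the curves are dependent? We show that any $d=o(N)$ can be
used, and that for a large class of Markov and hidden Markov models nothing has
to be changed. Relation \eqref{limit} holds as it stands, with the ordinary
FPC's, with the critical values tabulated for independent data, and with no
bandwidth. The class contains regime switching, stochastic volatility and
dynamic factor models, and Gaussian functional autoregressions with a smoothing
operator. The dependence is fixed and need not be small.

This is in contrast with the case of fixed $d$, where dependence enters the
limit. It is then removed by a long--run covariance estimator, see
\citet{HK10}, \citet{AK} and \citet{HKR}, or by self--normalization, see
\citet{ZSHW}. The fully functional test of \citet{ARS} and the recent
ridge--weighted tests of \citet{KRW} and \citet{ZF} avoid truncation, but their
limits depend on the spectrum of the long--run covariance operator, which has
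to be estimated. \citet{WZVS} treat high--dimensional time series by trimming
and self--normalization, using a quadratic form with nonrandom weights. We are
not aware of an earlier limit theorem for \eqref{Z} under dependence.

A heuristic calculation explains the effect. With the true FPC's in place of
the estimated ones, the mean of \eqref{Z} is approximately
\begin{equation}\label{bias}
x(1-x)\,d^{-1/2}\sum_{j\le du}(\kappa_j-1),
\end{equation}
where $\kappa_j$ is the long--run variance of the $j$th standardized score.
These scores are orthonormal functions of one observation. If the chain has a
positive, square integrable transition density, Bessel's inequality gives
$\sum_j(\kappa_j-1)^2<\infty$, and so \eqref{bias} tends to zero. In other
words, there is only a finite amount of dependence, and it is shared among more
and more projections. A related effect is known in kernel smoothing as
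whitening by windowing, see \citet{Hart} and \citet{FanLi}.

The difficulty is that the FPC's are estimated from the same data. The sum in
\eqref{Z} consists of $d$ terms of order one and has to be controlled to within
$o(d^{1/2})$. For polynomially decaying eigenvalues, even sharp perturbation
expansions of the eigenfunctions \citep{JW} stop near $d=N^{1/2}$, and with
multiple eigenvalues the individual eigenfunctions are not identified at all.
We use only two facts about the empirical scores: they are orthonormal, and the
FPC's do not depend on the order of the observations. The first step is to
permute the regeneration cycles of the chain \citep{Num}. Permutation arguments
for quadratic statistics are classical, see \citet{Mardia} and, for
change--points, \citet{CZ}. What remains after this step is the contribution of
pairs of observations from the same cycle. To bound it, we show that a positive
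fraction of the states can be resampled within the cells of a finite partition
with almost no effect on the law of the unordered sample. This step builds on
ideas from the broken sample problem \citep{BH} and from the study of
permutation mixtures \citep{HNW}.

The rest of the paper is arranged as follows. Section~\ref{s:approx} states a
general limit theorem for samples made of exchangeable segments.
Section~\ref{s:cp} contains the main results on change--point detection in time
series. Section~\ref{s:sharp} shows that the conditions on $d$ and on the
dependence are sharp. The proofs are given in the appendices.

\section{\bf Normal approximation for exchangeable segments}\label{s:approx}

In this section the law of the observations may depend on $N$. If $\hat C$ has
multiple eigenvalues, the $\hat v_j$ are selected by any measurable rule which
depends only on $\hat C$. The number of projections may be chosen from the
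data, for instance by the cumulative variance method.

\begin{assumption}\label{a:d}
$d$ is a symmetric function of $X_1,\ldots,X_N$, $d\to\infty$ in probability,
and $P\{\hat\lambda_d>0\}\to1$.
\end{assumption}

Define the normalized score vectors and the leverages by
\[
w_i=\bigl(\hat\eta_{i,j}/(N\hat\lambda_j)^{1/2}\bigr)_{j\le d}\in\mathbb R^d,
\qquad h_i=|w_i|^2 .
\]
For every sample with $\hat\lambda_d>0$,
\begin{equation}\label{ortho}
\sum_{i=1}^Nw_i=0,\qquad\sum_{i=1}^Nw_iw_i^T={\bf I}_d,\qquad
h_i\le1,\qquad\sum_{i=1}^Nh_i=d .
\end{equation}
We write $\|\cdot\|$ for the operator norm (and for the norm of a function),
$\|\cdot\|_2$ for the Hilbert--Schmidt norm, and
$\tr_mA=\sum_{j\le m}A_{jj}$.

Suppose that $\{1,\ldots,N\}$ is divided into consecutive random segments
$I_0,I_1,\ldots,I_{n+1}$, of which the first and the last may be empty. We write
$i\sim k$ if $i$ and $k$ lie in the same segment, and we let $\ell_i$ be the
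length of the segment containing $i$. Put
\[
M=\sum_{i\sim k,\ i\ne k}w_iw_k^T .
\]

\begin{assumption}\label{a:seg}
Given $n$ and the observations in $I_0$ and $I_{n+1}$, the strings
$(X_i)_{i\in I_a}$, $1\le a\le n$, are exchangeable. Moreover,
$|I_0|+|I_{n+1}|=O_P(1)$ and $\sum_i\ell_i=O_P(N)$.
\end{assumption}

\begin{assumption}\label{a:lev0}
$\sum_i\ell_i^4h_i^2=o_P(d)$.
\end{assumption}

\begin{assumption}\label{a:M}
$\|M\|_2=o_P(d^{1/2})$ and $\max_{m\le d}|\tr_mM|=o_P(d^{1/2})$.
\end{assumption}

Since $\sum_ih_i^2\ge d^2/N$, Assumption \ref{a:lev0} implies $d=o_P(N)$.

\begin{theorem}\label{t:seg}
If Assumptions \ref{a:d}--\ref{a:M} hold, then \eqref{limit} holds.
\end{theorem}

For a random sample we may take segments of length one, so that $M=0$.

\begin{corollary}\label{c:iid}
If $X_1,\ldots,X_N$ are independent and identically distributed, Assumption
\ref{a:d} holds and $\sum_ih_i^2=o_P(d)$, then \eqref{limit} holds.
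\end{corollary}

Corollary \ref{c:iid} contains the limit theorem of \citet{FHKS}. Indeed, their
third moment and eigenvalue conditions give
$\max_ih_i\le\max_i\|X_i-\bar X_N\|^2/(N\hat\lambda_d)=o_P(1)$. For time series,
the essential point is Assumption \ref{a:M}. The obvious bound on $\tr_mM$ is of
order $d$, and we need $o(d^{1/2})$.

\section{\bf Change--point detection}\label{s:cp}

We test the null hypothesis that the mean function is constant. Under this
hypothesis the curves obey the following model.

\begin{assumption}\label{a:markov}
$X_i=G(S_i)$, where $G$ is measurable and $\{S_i\}$ is a stationary Markov chain
on a standard Borel space, with marginal law $\pi$ and transition kernel
$p(x,y)\pi(dy)$. The density $p$ is positive, and it is bounded away from zero
on some rectangle $F\times F'$ with $\pi(F)\pi(F')>0$.
\end{assumption}

\begin{assumption}\label{a:chi}
Let $p_0=p$ and let $p_1$ be the indicator of $F\times F'$. For
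$a,b\in\{0,1\}$, with $0/0=0$,
\[
\iint\frac{\int p_a^2(x,y)\,p_b^2(y,z)\,\pi(dy)}
{\int p_a(x,y)\,p_b(y,z)\,\pi(dy)}\,\p(dx)\,\pi(dz)<\infty .
\]
\end{assumption}

The main case is $a=b=0$. It says that the joint law of $S_0$ and
$(S_{-1},S_1)$ has a square integrable density with respect to the product of
their laws. The case $a=b=1$ always holds, and the two mixed cases hold if
\begin{equation}\label{mixed}
\int\sup_{y\in F}p(x,y)\,\pi(dx)+\int\sup_{y\in F'}p(y,z)\,\pi(dz)<\infty .
\end{equation}
If $\inf p>0$, we can take the whole space for $F$ and $F'$. Assumption
\ref{a:chi} then follows from the integrability of $p^2(x,y)p^2(y,z)$.

The next assumption concerns only observable quantities. Note that the average
leverage is $d/N$.

\begin{assumption}\label{a:lev}
$d=o_P(N)$ and, for some $0<\epsilon\le1$,
\[
\frac1N\sum_{i=1}^N(Nh_i/d)^{1+\epsilon}=O_P(1).
\]
\end{assumption}

The following theorem is the main result of the paper.

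\begin{theorem}\label{t:main}
If Assumptions \ref{a:d} and \ref{a:markov}--\ref{a:lev} hold, then
\eqref{limit} holds.
\end{theorem}

We next express Assumption \ref{a:lev} in terms of the population. Suppose that
$E\|X_1\|^2<\infty$. Let $\mu=EX_1$, and let $C$ be the covariance operator of
$X_1$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and eigenfunctions
$v_j$.

\begin{assumption}\label{a:mom}
$\sup_jE|\lambda_j^{-1/2}\la X_1-\mu,v_j\ra|^{2+2\epsilon}<\infty$ for some
$0<\epsilon\le1$.
\end{assumption}

\begin{assumption}\label{a:tail}
$\sum_{j>m}\lambda_j=O(m\lambda_m)$ as $m\to\infty$.
\end{assumption}

Assumption \ref{a:tail} holds if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$,
or if $\lambda_j\asymp e^{-\alpha j}$ with $\alpha>0$. It does not involve the
gaps, and it allows multiple eigenvalues.

\begin{theorem}\label{t:pop}
Let Assumptions \ref{a:markov}, \ref{a:chi}, \ref{a:mom} and \ref{a:tail} hold.
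For every nonrandom sequence $d=d(N)$ such that
\[
d\to\infty\quad\mbox{and}\quad d/N\to0,
\]
Assumptions \ref{a:d} and \ref{a:lev} are satisfied, and so \eqref{limit} holds.
\end{theorem}

The continuous mapping theorem yields tests whose critical values are those for
independent curves. The last statistic below compares the means of two
consecutive periods.

\begin{corollary}\label{c:tests}
Under the assumptions of Theorem \ref{t:main} or Theorem \ref{t:pop},
\[
\sup|\hat Z_N|\dto\sup|\Gamma|,\qquad
\iint\hat Z_N^2\dto\iint\Gamma^2,\qquad
\sqrt{45}\int_0^1\hat Z_N(1,x)\,dx\dto N(0,1).
\]
If $k/N\to x\in(0,1)$, and $\bar X'$, $\bar X''$ are the means of the first $k$
and of the last $N-k$ curves, then
\[
\frac1{(2d)^{1/2}}\biggl\{\frac{k(N-k)}N\sum_{j=1}^d
\frac{\la\bar X'-\bar X'',\hat v_j\ra^2}{\hat\lambda_j}-d\biggr\}\dto N(0,1).
\]
\end{corollary}

The first two tests detect every fixed change, whatever its direction,
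throughout the same range of $d$.

\begin{theorem}\label{t:power}
Let $X_i=X_i^0+\delta\,1\{i>\vartheta N\}$, where $\delta\ne0$,
$0<\vartheta<1$, and $\{X_i^0\}$ is stationary and ergodic with
$E\|X_1^0\|^2<\infty$. If Assumption \ref{a:d} holds and $d=o_P(N)$, then
$\sup|\hat Z_N|$ and $\iint\hat Z_N^2$ tend to infinity in probability.
\end{theorem}

Two examples show the scope of Assumptions \ref{a:markov} and \ref{a:chi}. They
are verified in Appendix \ref{s:p-cp}.

\begin{example}\label{e:far}
Let $X_i=\Psi X_{i-1}+\varepsilon_i$ be stationary, where $\Psi$ has spectral
radius less than one and the $\varepsilon_i$ are independent, centered and
Gaussian with an injective covariance operator $C_\varepsilon$. Assumptions
\ref{a:markov} and \ref{a:chi} hold if $\Psi=C_\varepsilon^{1/2}A$ for a
Hilbert--Schmidt operator $A$. For Brownian innovations this covers every kernel
$\psi(t,s)=\int_0^t\psi'(r,s)\,dr$ with $\psi'\in L^2([0,1]^2)$, for instance
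$\psi(t,s)=c\min(t,s)$, and Assumptions \ref{a:mom} and \ref{a:tail} then hold as
well.
\end{example}

\begin{example}\label{e:hmm}
Let $X_i=G(H_i,\varepsilon_i)$, where the $\varepsilon_i$ are independent with an
arbitrary common law, and are independent of $\{H_i\}$. Assumptions
\ref{a:markov} and \ref{a:chi} hold if $\{H_i\}$ is a stationary finite Markov
chain with positive transition probabilities, or a stationary Gaussian vector
autoregression of order one with nonsingular innovations. Special cases are
regime switching models, the stochastic volatility model
$X_i=e^{H_i}\varepsilon_i$, and factor models
$X_i=\sum_{k\le r}H_{i,k}\phi_k+\varepsilon_i$ with arbitrary loading curves
$\phi_k$.
\end{example}

\section{\bf Sharpness of the conditions}\label{s:sharp}

The range of $d$ cannot be extended, even for independent Gaussian curves.

\begin{theorem}\label{t:sharp-d}
Let $X_1,X_2,\ldots$ be independent copies of a Gaussian curve with infinitely
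many positive eigenvalues, and let $d\to\infty$ be nonrandom, $d\le N-2$. Then
\eqref{limit} holds if and only if $d/N\to0$.
\end{theorem}

To examine the condition on the dependence, fix $b\ge1/2$ and let $\{S_i\}$ be
the stationary random walk on the circle $\mathbb R/\mathbb Z$ with step density
\[
f(y)=1+\frac12\sum_{j\ge1}j^{-b}\cos(2\pi jy).
\]
Put $X_i=\sum_jj^{-1}\sqrt2\cos(2\pi jS_i)\,v_j$, with orthonormal $v_j$. Here
$p(x,y)=f(y-x)$.

\begin{theorem}\label{t:sharp-p}
This model satisfies Assumptions \ref{a:markov}, \ref{a:mom} and \ref{a:tail},
and $p\ge1/2$. If $b>1/2$, then \eqref{limit} holds for all nonrandom
$d\to\infty$ with $d=o(N)$. If $b=1/2$, then $\{p(x,y)p(y,z)\}^q$ is integrable
for every $q<2$, but \eqref{limit} fails whenever $d\to\infty$ sufficiently
slowly.
\end{theorem}

Thus fast mixing alone is not enough, and the effect is really due to square
integrability. Our results do not cover chains with singular transition
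kernels. An example is $X_i=\rho X_{i-1}+\varepsilon_i$ with a scalar $\rho\ne0$
and Brownian innovations, for which \eqref{bias} diverges and a correction is
needed. We also give no rate of convergence. Expression \eqref{bias} indicates
that stronger dependence calls for a larger $d$, which is one reason why the
full range $d=o(N)$ matters.

\appendix

\section{\bf Proof of Theorem \ref{t:seg}}\label{s:p-approx}

Below, $K$ is a constant which may change from line to line. For
$a,b\in\mathbb R^d$ we put $\la a,b\ra_{l,m}=\sum_{l<j\le m}a_jb_j$ and
$|a|_{l,m}^2=\la a,a\ra_{l,m}$, and we omit $l$ if $l=0$. We repeatedly use
Bonami's inequality: if $V$ is a polynomial of degree at most two in independent
symmetric signs, then $EV^4\le81(EV^2)^2$. The first lemma is the maximal
inequality of \citet{Mor}, written for norms.

\begin{lemma}\label{l:max}
Let $T_0=0,T_1,\ldots,T_d$ be random elements of a normed space, and let
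$\omega_j\ge0$. If $E\|T_m-T_l\|^4\le(\sum_{l<j\le m}\omega_j)^2$ for all $l<m$,
then $E\max_m\|T_m\|^4\le K(\sum_j\omega_j)^2$.
\end{lemma}

\begin{proof}
Let $\Omega=\sum_j\omega_j$, and choose $m$ such that $\sum_{j<m}\omega_j$ and
$\sum_{j>m}\omega_j$ are both at most $\Omega/2$. By induction on $d$, the $L^4$
norm of the maximum is at most $\Omega^{1/2}+\{2K(\Omega/2)^2\}^{1/4}$. So we may
take $K=(1-2^{-1/4})^{-4}$.
\end{proof}

Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, and let
$\beta_a(x)=1\{U_a\le x\}-x$.

\begin{lemma}\label{l:doob}
For all real numbers $c_a$ and $c_{ab}$,
\begin{align*}
E\sup_x\Bigl|\sum_ac_a\beta_a(x)\Bigr|^4&\le K\Bigl(\sum_ac_a^2\Bigr)^2,\\
E\sup_x\Bigl|\sum_{a\ne b}c_{ab}\beta_a(x)\beta_b(x)\Bigr|^4
&\le K\Bigl(\sum_{a\ne b}c_{ab}^2\Bigr)^2 .
\end{align*}
\end{lemma}

\begin{proof}
The processes $\beta_a(x)/(1-x)$, $0\le x\le1/2$, are independent martingales,
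and at $x=1/2$ they are symmetric signs. Hence the two sums, divided by $1-x$
and $(1-x)^2$ respectively, are martingales. Apply the inequalities of Doob and
Bonami. The interval $[1/2,1]$ is treated by symmetry.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:seg}]
We condition on the two end strings and on the unordered collection of the
inner strings. This fixes $d$, $M$ and the score vectors within each string. By
the usual subsequence argument we may then suppose that these are nonrandom and
satisfy the assumptions with $O$ and $o$ in place of $O_P$ and $o_P$. The order
of the inner strings is uniformly random, and we generate it by ranking
$U_1,\ldots,U_n$.

Let $z_a=\sum_{i\in I_a}w_i$ and
$\Sigma=\sum_{a=1}^nz_az_a^T={\bf I}_d+M'$. By \eqref{ortho},
$M'=M-z_0z_0^T-z_{n+1}z_{n+1}^T$. Since $|z_0|+|z_{n+1}|=O(1)$, the matrix $M'$
also satisfies Assumption \ref{a:M}. Let $y_k=\sum_{i\sim k,\,i\le k}w_i$ be the
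partial sums within the segments. They include the $z_a$, and
$|y_k|^4\le\ell_k^3\sum_{i\sim k}h_i^2$. Thus
\begin{equation}\label{small}
\|\Sigma\|^2=o(d),\qquad\sum_a|z_a|^4\le\sum_k|y_k|^4=o(d).
\end{equation}

We first reduce the problem to the process $Y(x)=\sum_{a=1}^n\beta_a(x)z_a$. The
segment $I_0$ and the segments with $U_a\le x$ occupy the first
$k(x)=|I_0|+\sum_a|I_a|1\{U_a\le x\}$ places. Since $\sum_iw_i=0$, the sum of
their score vectors is $Y(x)+(1-x)z_0-xz_{n+1}$. Hence for every $k$ there is an
$x_k$ with $|k-k(x_k)|\le\max_i\ell_i$ such that $\sum_{i\le k}w_i-Y(x_k)$ is a
combination of at most three of the vectors $y_{k'}$, with coefficients in
$[-1,1]$. We have $\sum_a|I_a|^2=\sum_i\ell_i=O(N)$, so Lemma \ref{l:doob} gives
\begin{equation}\label{time}
\max_k|x_k-k/N|=O_P(N^{-1/2}).
\end{equation}
For a fixed vector $y$ we have
$\sum_a\la y,z_a\ra_{l,m}^2\le\|\Sigma\|\,|y|_{l,m}^2$. Lemmas \ref{l:max} and
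\ref{l:doob} and \eqref{small} therefore yield
\[
\sum_kE\max_m\sup_x\la y_k,Y(x)\ra_m^4\le K\|\Sigma\|^2\sum_k|y_k|^4=o(d^2).
\]
Also $\max_k|y_k|^2=o(d^{1/2})$. It follows that, uniformly in $k$ and $m$,
\begin{equation}\label{red1}
\Bigl|\sum_{i\le k}w_i\Bigr|_m^2=|Y(x_k)|_m^2+o_P(d^{1/2}).
\end{equation}

Next, $\beta_a^2(x)=x(1-x)+(1-2x)\beta_a(x)$, and so
\[
|Y(x)|_m^2=x(1-x)\tr_m\Sigma+(1-2x)\sum_a|z_a|_m^2\beta_a(x)+Q_m(x),
\]
where $Q_m(x)=\sum_{a\ne b}\la z_a,z_b\ra_m\beta_a(x)\beta_b(x)$. Here
$\tr_m\Sigma=m+o(d^{1/2})$ uniformly in $m$. The second term is uniformly
$o_P(d^{1/2})$, by \eqref{small} and the two lemmas with
$\omega_j=K\sum_az_{a,j}^2|z_a|^2$. Since $dN^{-1/2}=o(d^{1/2})$, relations
\eqref{time} and \eqref{red1} give
\[
\sup_{u,x}\bigl|\hat Z_N(u,x)
-d^{-1/2}Q_{\lfloor du\rfloor}(x_{\lfloor Nx\rfloor})\bigr|=o_P(1).
\]
By \eqref{time}, it remains to show that $d^{-1/2}Q_{\lfloor du\rfloor}(x)$ is
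asymptotically uniformly equicontinuous and that its finite--dimensional
distributions converge to those of $\Gamma$.

The covariances converge, because
\begin{align*}
EQ_m(x)Q_{m'}(x')
&=2\{\min(x,x')-xx'\}^2\Bigl\{\sum_{j\le m,\,j'\le m'}\Sigma_{jj'}^2
-\sum_a|z_a|_m^2|z_a|_{m'}^2\Bigr\}\\
&=2\{\min(x,x')-xx'\}^2\{\min(m,m')+o(d)\}.
\end{align*}
A linear combination of finitely many $Q_m(x)$ has the form
$\sum_{a<b}W_{ab}$, where $W_{ab}=W_{ba}$ is a function of $(U_a,U_b)$ with
vanishing conditional mean given either argument. We may assume that its
variance is of exact order $d$. By Proposition 3.2 of \citet{dJ}, it is
asymptotically normal if
\[
\sum EW_{ab}^4,\qquad\sum EW_{ab}^2W_{ac}^2,\qquad
\sum EW_{ab}W_{bc}W_{ce}W_{ea}
\]
are all $o(d^2)$, the sums being over distinct indices. Let $A_m$ be the matrix
$(\la z_a,z_b\ra_m)$ with its diagonal removed. Then $\|A_m\|\le2\|\Sigma\|$ and
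$\|A_m\|_2^2\le\|\Sigma\|_2^2=O(d)$. The $\beta_a$ are bounded and every row of
$A_m$ has norm at most $\|A_m\|$, so the first two sums are
$O(\|\Sigma\|^2d)$. The third is a bounded linear combination of traces
$\tr(A_{m_1}A_{m_2}A_{m_3}A_{m_4})$, less the terms with $a=c$ or $b=e$. All of
these are again $O(\|\Sigma\|^2d)$, which is $o(d^2)$ by \eqref{small}.

We turn to equicontinuity in $u$. If $e_j$ denotes the $j$th coordinate vector,
then
\[
\sum_{a,b}\la z_a,z_b\ra_{l,m}^2\le\sum_{l<j\le m}|\Sigma e_j|^2
\le\sum_{l<j\le m}(2+2|M'e_j|^2).
\]
By the two lemmas, the oscillation of $d^{-1/2}Q_{\lfloor du\rfloor}(\cdot)$ in
the supremum norm over a $u$--interval of length $\theta$ has fourth moment at
most $K(\theta+o(1))^2$. Summing over the $1/\theta$ intervals gives a bound
which tends to zero with $\theta$.

It now suffices to prove equicontinuity in $x$ for fixed $u$, and by symmetry
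only on $[0,1/2]$. There $d^{-1/2}Q_{\lfloor du\rfloor}(x)/(1-x)^2$ is a
martingale with bounded fourth moments. By the finite--dimensional convergence,
the third absolute moment of its increment over an interval of length $\theta$
has a limit which is at most $K\theta^{3/2}$. Doob's inequality and summation
over the intervals complete the proof.
\end{proof}

\section{\bf Proofs of the results of Section \ref{s:cp}}\label{s:p-cp}

Until the end of the proof of Theorem \ref{t:pop}, Assumptions \ref{a:markov} and
\ref{a:chi} are in force. We use the splitting of \citet{Num}. Choose $c>0$ with
$p\ge2c$ on $F\times F'$, and put
\[
k_1=cp_1,\qquad k_0=p-k_1,\qquad\mbox{so that }\ p/2\le k_0\le p .
\]
Given the chain, let $b_i\in\{0,1\}$ be independent, with $b_i=1$ having
probability $(k_1/p)(S_i,S_{i+1})$. We cut the sample between $i$ and $i+1$
whenever $b_i=1$. This defines the segments $I_0,\ldots,I_{n+1}$. The states and
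the cuts have the joint density
\begin{equation}\label{dens}
\prod_ik_{b_i}(S_i,S_{i+1}).
\end{equation}
Let $q_i$ be the conditional density of $S_i$, with respect to $\pi$, given
$V_i=(S_{i-1},b_{i-1},b_i,S_{i+1})$. Thus $q_i(y)$ is proportional to
$k_{b_{i-1}}(S_{i-1},y)k_{b_i}(y,S_{i+1})$, and $Eq_i=1$. Norms of functions of
the states are taken in $L^2(\pi)$.

\begin{lemma}\label{l:chain}
{\rm(i)} Let $f_i=f(S_i,V_i)$ be centered and square integrable, with values in a
Hilbert space. Then $E\|\sum_{i\in J}f_i\|^2\le K|J|\,E\|f_0\|^2$ for every finite
set $J$, where $K$ depends only on the chain.

{\rm(ii)} Assumption \ref{a:seg} holds, and $\sup_{N,i}E\ell_i^r<\infty$ for every
$r$.

{\rm(iii)} The operator $T=E(q_0-1)\otimes(q_0-1)$ has finite trace, and
$\|T\|<1$.
\end{lemma}

\begin{proof}
Let $p^{(2)}$ be the two--step transition density. By the Cauchy--Schwarz
inequality, $\int p^2(y,z)/p^{(2)}(x,z)\,\pi(dz)\ge1$. So the case $a=b=0$ of
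Assumption \ref{a:chi} shows that $p$ is square integrable, and the transition
operator $\mathsf P$ is compact. If $\|\mathsf Pg\|=\|g\|$, then $g(S_1)$ is a
function of $S_0$, and $g$ is constant because $p>0$. Hence $\mathsf P$ has norm
$\varrho<1$ on centered functions. The Markov property gives
$|E\la f_0,f_k\ra|\le\varrho^{k-2}E\|f_0\|^2$ for $k\ge2$, which proves (i).

Since $k_1$ is a product, \eqref{dens} does not change when the inner segments
are permuted. The operator $\mathsf P_0$ with kernel $k_0$ is compact. If
$\|\mathsf P_0g\|=\|g\|=1$, then $\|\mathsf P_0|g|\,\|=\|\mathsf P|g|\,\|=1$, and
so $|g|=1$. This is impossible because $\mathsf P_01<1$ on $F$. Thus
$\|\mathsf P_0\|<1$, and $P\{b_1=\cdots=b_k=0\}\le\|\mathsf P_0\|^k$. This gives
(ii).

Finally, $E\|q_0\|^2$ is the sum of the four integrals in Assumption
\ref{a:chi}, with $k_a,k_b$ in place of $p_a,p_b$, and so it is finite. For
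centered $g$ we have $\la g,Tg\ra=E(E[g(S_0)|V_0])^2$. If $\|T\|=1$, then by
compactness some nonconstant $g(S_0)$ is a function of $V_0$. But $q_0$ is
positive everywhere on the event $\{b_{-1}=b_0=0\}$, which has positive
probability. This contradiction proves (iii).
\end{proof}

Let $\Sym$ denote the average of a function of $n$ variables over all
permutations of its arguments. If independent variables have densities
$f_1,\ldots,f_n$, then $\Sym(f_1\otimes\cdots\otimes f_n)$ is their joint density
after a random shuffle. The permanent bound in the next proof follows
\citet{HNW}.

\begin{lemma}\label{l:per}
Let $r_1,\ldots,r_n\in L^2(\pi)$ be centered, $\bar r=n^{-1}\sum_ir_i$ and
$T_n=n^{-1}\sum_ir_i\otimes r_i$. If $\|T_n\|\le1-\gamma$ with $\gamma>0$,
$\tr T_n\le A$ and $n\|\bar r\|^2\le A$, then
\[
\bigl\|\Sym\{(1+r_1)\otimes\cdots\otimes(1+r_n)\}\bigr\|\le e^{A/\gamma}.
\]
\end{lemma}

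\begin{proof}
Put $f_i=1+r_i$. The squared norm equals
$\operatorname{per}(\la f_i,f_k\ra)/n!$. By Wick's formula the permanent is
$E\prod_i|\zeta_i|^2$, where $\zeta$ is a circular complex Gaussian vector with
covariance matrix $(\la f_i,f_k\ra)$. Let $\mu_0\ge\mu_1\ge\cdots$ be the
eigenvalues of $n^{-1}\sum_if_i\otimes f_i$. Then $n^{-1}\sum_i|\zeta_i|^2$ is
distributed as a sum of independent exponential variables with means $\mu_k$. By
the inequality between the arithmetic and geometric means, the squared norm is
at most
\[
\frac1{n!}E\Bigl(\frac1n\sum_i|\zeta_i|^2\Bigr)^n
=\sum_{n_0+n_1+\cdots=n}\ \prod_k\mu_k^{n_k}.
\]
The quadratic form of $n^{-1}\sum_if_i\otimes f_i$ at $a+g$, with $a$ constant
and $g$ centered, is
\[
a^2+2a\la\bar r,g\ra+\la g,T_ng\ra\le(1+\|\bar r\|^2/\gamma)a^2+\|g\|^2 .
\]
Hence $1\le\mu_0\le1+A/(n\gamma)$. The min--max principle gives
$\mu_1\le1-\gamma$, and the trace gives $\sum_{k\ge1}\mu_k\le A$. So the sum above
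is at most $\mu_0^n\prod_{k\ge1}(1-\mu_k)^{-1}\le e^{2A/\gamma}$.
\end{proof}

Let $\sigma_1,\ldots,\sigma_N$ be independent symmetric signs, independent of the
states and the cuts, and let
\[
J=\{i\le N:\ i\mbox{ even},\ \sigma_i=1\}.
\]
Let ${\mathcal G}$ consist of these signs, the cuts $b_0,\ldots,b_N$, and the
states $S_i$ with $0\le i\le N+1$, $i\notin J$. By \eqref{dens}, given
${\mathcal G}$, the states $S_i$, $i\in J$, are independent with densities $q_i$.

Let ${\mathcal P}$ be a finite partition of the state space into cells of positive
measure. For $i\in J$ we draw $S_i'$, independently, from $\pi$ conditioned on the
cell which contains $S_i$. The next lemma is the key step. It says that this
resampling can hardly be noticed once the order is forgotten.

\begin{lemma}\label{l:tv}
Fix an integer $L$ and $\theta>0$. Split $J$ into classes $J_1,\ldots,J_L$ by
independent uniform labels, independent of everything else. There is a partition
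${\mathcal P}$, not depending on $N$, with the following property. For all large
$N$, the joint law of ${\mathcal G}$, the labels and the $L$ unordered samples
$\{S_i:i\in J_l\}$ changes by at most $\theta$ in total variation when the $S_i$,
$i\in J$, are replaced by the $S_i'$.
\end{lemma}

\begin{proof}
Write $\|T\|^{1/2}=1-2\gamma$, and let $\Pi$ be the conditional expectation
operator of ${\mathcal P}$ in $L^2(\pi)$. Fix a large number $s$. By martingale
convergence and Lemma \ref{l:chain}(iii) we can choose ${\mathcal P}$ so fine that
$s^2E\|q_0-\Pi q_0\|^2\le\gamma^2$. We magnify the part of $q_i$ which is lost by
resampling. Let
\[
D=\Pi+s({\rm Id}-\Pi),\qquad r_i=Dq_i-1=(q_i-1)+(s-1)(q_i-\Pi q_i).
\]
Then $Er_i=0$, and the triangle inequality gives
\[
\|Er_0\otimes r_0\|\le(1-\gamma)^2,\qquad E\|r_0\|^2\le\{(\tr T)^{1/2}+1\}^2 .
\]
These bounds do not involve $s$. Each class is an independent thinning of the
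even integers. Hence the averages of $r_i\otimes r_i$ and of $\|r_i\|^2$ over a
class converge to their expectations, by the ergodic theorem in the space of
Hilbert--Schmidt operators and in $\mathbb R$. Together with Lemma
\ref{l:chain}(i) and Markov's inequality, this shows the following. There is an
$A$, depending on $L$ and $\theta$ but not on $s$, such that for large $N$ all the
families $\{r_i:i\in J_l\}$ satisfy the conditions of Lemma \ref{l:per} with
probability at least $1-\theta/2$.

Condition on ${\mathcal G}$ and the labels, and assume that this event occurs.
Consider a class of size $\nu$. Its shuffled sample has the density
$\Lambda=\Sym(\bigotimes q_i)$, and after resampling it has the density
$\Lambda'=\Pi^{\otimes\nu}\Lambda$. The operator $D^{\otimes\nu}$ is the identity
on the range of $\Pi^{\otimes\nu}$, and it is at least $s$ on the orthogonal
complement. Therefore
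\[
s\|\Lambda-\Lambda'\|\le\|D^{\otimes\nu}\Lambda\|
=\Bigl\|\Sym\Bigl(\bigotimes(1+r_i)\Bigr)\Bigr\|\le e^{A/\gamma}.
\]
The classes are conditionally independent. So the total variation distance is at
most $\theta/2+Le^{A/\gamma}/s$, and it remains to take $s$ large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
Assumption \ref{a:seg} holds by Lemma \ref{l:chain}(ii). The same lemma,
Assumption \ref{a:lev} and H\"older's inequality give, for every $r$,
\begin{equation}\label{lh}
\sum_i\ell_i^rh_i=O_P(d),\qquad
\sum_i\ell_i^rh_i^2\le\sum_i\ell_i^rh_i^{1+\epsilon/2}
=O_P\{d(d/N)^{\epsilon/2}\}=o_P(d).
\end{equation}
So only Assumption \ref{a:M} has to be verified. It is enough to do this for the
part $M^e$ of $M$ in which the first index $i$ is even, since the odd part is
treated in the same way.

\smallskip
\noindent{\it Step 1: separating the two indices.} For $i\in J$ let
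$g_i=4\sum_{k\sim i,\ \sigma_k=-1}w_k$, and put
\[
M^*=\sum_{i\in J}w_ig_i^T
=\sum_{i\ {\rm even}}\ \sum_{k\sim i,\ k\ne i}(1+\sigma_i)(1-\sigma_k)w_iw_k^T .
\]
Given the states and the cuts, $M^*-M^e$ is a centered polynomial of degree two in
the signs, and different segments contribute independent terms. The contribution
of $I_a$ to $(\tr_m-\tr_l)M^*$ is at most $4(\sum_{i\in I_a}|w_i|_{l,m})^2$ in
absolute value. Hence the conditional variance of $(\tr_m-\tr_l)M^*$ is at most
$16\sum_i\ell_i^3h_i|w_i|_{l,m}^2$. Similarly, the conditional mean of
$\|M^*-M^e\|_2^2$ is at most $16\sum_i\ell_i^3h_i^2$. By Bonami's inequality, Lemma
\ref{l:max} and \eqref{lh}, we may replace $M^e$ by $M^*$.

Let $B=\sum_{i\in J}g_ig_i^T$. The Cauchy--Schwarz inequality gives
$0\le B\le16\sum_k\ell_k^2w_kw_k^T$. Since $\sum_k\la w_i,w_k\ra^2=h_i$, we obtain
\[
\|B\|_2^2\le256\sum_{i,k}\ell_i^2\ell_k^2\la w_i,w_k\ra^2
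\le256\sum_i\ell_i^4h_i=O_P(d).
\]
Choose nonrandom $d_-\to\infty$ and $d_+=o(N)$ with $P\{d_-\le d\le d_+\}\to1$, and
let
\[
{\mathcal E}=\{\hat\lambda_d>0,\ d_-\le d\le d_+,\ \|B\|_2^2\le K_0d\}.
\]
For large $K_0$ this event has probability as close to one as we wish, for all
large $N$. From now on $K$ may depend on $K_0$. On ${\mathcal E}$ we have
\begin{equation}\label{B}
\tr B\le Kd,\qquad\|B\|\le Kd^{1/2},\qquad\sum_{i\in J}w_iw_i^T\le{\bf I}_d .
\end{equation}
It remains to prove that
\[
\Delta=\Bigl\{d^{-1/2}\max_m|\tr_mM^*|+d^{-1}\|M^*\|_2^2\Bigr\}1_{\mathcal E}
=o_P(1).
\]
The vector $g_i$ involves only indices outside $J$, and $d$, $\bar X_N$ and $\hat C$
are symmetric in the observations. So $d$, the $g_i$ and ${\mathcal E}$ are
determined by ${\mathcal G}$ and the unordered sample $\{S_i:i\in J\}$.

\smallskip
\noindent{\it Step 2: recovering $\Delta$ from unordered samples.} Fix an integer
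$R$, and take new independent symmetric signs $\tau_{i,r}$, $i\in J$, $r\le2R$. They
split $J$ into $L=4^R$ classes. Put $a_r=\sum_{i\in J}\tau_{i,r}w_i$ and
$c_r=\sum_{i\in J}\tau_{i,r}g_i$, and let
\[
\tilde\Delta=\biggl\{\frac1{d^{1/2}}\max_m
\Bigl|\frac1R\sum_{r=1}^R\la a_r,c_r\ra_m\Bigr|
+\frac1{dR}\sum_{r=1}^R\la a_r,a_{R+r}\ra\la c_r,c_{R+r}\ra\biggr\}1_{\mathcal E}.
\]
This is a function of ${\mathcal G}$, the new signs, and the unordered samples in the
$L$ classes. We claim that
\begin{equation}\label{sketch}
E|\tilde\Delta-\Delta|\le KR^{-1/2}.
\end{equation}
Condition on everything except the new signs, and assume ${\mathcal E}$. Then
$Ea_rc_r^T=M^*$. So $R^{-1}\sum_r\la a_r,c_r\ra_{l,m}$ has mean $(\tr_m-\tr_l)M^*$,
and by \eqref{B} its variance is at most
\[
\frac2R\sum_{i,k\in J}\la w_k,g_i\ra_{l,m}^2\le\frac2R\sum_{l<j\le m}B_{jj}.
\]
Bonami's inequality and Lemma \ref{l:max} give the bound \eqref{sketch} for the
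first terms of $\tilde\Delta$ and $\Delta$. The $R$ products
$\la a_r,a_{R+r}\ra\la c_r,c_{R+r}\ra$ are independent and have mean $\|M^*\|_2^2$.
Moreover, $E\la a_r,a_{R+r}\ra^2\le d$ and $E\la c_r,c_{R+r}\ra^2=\|B\|_2^2$. By the
Cauchy--Schwarz and Bonami inequalities, each product has second moment at most
$Kd^2$. This proves \eqref{sketch}.

\smallskip
\noindent{\it Step 3: the resampled data.} Fix $\theta>0$ and take ${\mathcal P}$
from Lemma \ref{l:tv}. Replace $S_i$ by $S_i'$ for $i\in J$, keep the segments and
all the signs, and recompute everything else, including $d$ and the FPC's. Call the
resulting statistics $\Delta'$ and $\tilde\Delta'$. Step 2 did not use the law of the
states, so \eqref{sketch} holds for them too. We show that $\Delta'=o_P(1)$. In the
rest of this step, all quantities refer to the resampled data.

Let $J(c)$ be the set of $i\in J$ whose state lies in the cell $c$, and let
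$n_c=|J(c)|$. By the ergodic theorem, $n_c\ge N\pi(c)/5$ for all $c$, with
probability tending to one. Condition on ${\mathcal G}$, the sets $J(c)$ and the
unordered resampled states. This fixes $d$, the $g_i$ and ${\mathcal E}$, and we
assume that ${\mathcal E}$ occurs. Within each $J(c)$ the vectors $w_i$ are now
permuted uniformly at random, independently for different cells. Hence $M^*$ has the
conditional mean
\[
\bar M=\sum_cn_c\,\bar w_c\,\bar g_c^{\,T},
\]
where the bars denote averages over $J(c)$. By \eqref{B}, $n_c|\bar w_c|^2\le1$ and
$n_c|\bar g_c|^2\le\|B\|$. So the nuclear norm of $\bar M$ is $O(d^{1/4})$, the number
of cells being fixed.

If $\rho$ is a uniform permutation of $\nu$ objects, the variance of
$\sum_if(i,\rho(i))$ is at most $(\nu-1)^{-1}\sum_{i,k}f^2(i,k)$, see \citet{Hoe}.
Together with \eqref{B}, this gives for the conditional moments
\[
E\|M^*-\bar M\|_2^2=O(d\tr B/N),\qquad
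\sum_{m\le d}E\{\tr_m(M^*-\bar M)\}^2=O(d\tr B/N).
\]
Both are $O(d^2/N)=o(d)$, and so $\Delta'=o_P(1)$.

\smallskip
\noindent{\it Step 4: conclusion.} We apply \eqref{sketch}, then Lemma \ref{l:tv}, and
then \eqref{sketch} for the resampled data. For large $N$,
\begin{align*}
P\{\Delta>3\theta\}&\le P\{\tilde\Delta>2\theta\}+K/(\theta R^{1/2})\\
&\le P\{\tilde\Delta'>2\theta\}+\theta+K/(\theta R^{1/2})\\
&\le P\{\Delta'>\theta\}+\theta+2K/(\theta R^{1/2}).
\end{align*}
Here $K$ depends only on $K_0$. Letting $N\to\infty$, then $R\to\infty$, and then
$\theta\to0$, we get $\Delta=o_P(1)$. Thus Assumption \ref{a:M} holds, and Theorem
\ref{t:seg} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:pop}]
Let $\lambda=\lambda_{2d}$ and $y_i=(C+\lambda)^{-1/2}(X_i-\mu)$. By Assumption
\ref{a:tail}, $\sum_j\lambda_j/(\lambda_j+\lambda)\le Kd$. Assumption \ref{a:mom} and
Minkowski's inequality then give
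\begin{equation}\label{ymom}
E\|y_1\|^{2+2\epsilon}\le Kd^{1+\epsilon}.
\end{equation}
Let $\bar y$ be the mean of the $y_i$, and let $\tilde y_i=y_i1\{\|y_i\|^2\le N\}$. Then
\[
\frac1N\sum_i(y_i-\bar y)\otimes(y_i-\bar y)\ge Ey_1\otimes y_1+R_1-R_2,
\]
where
\begin{align*}
R_1&=\frac1N\sum_i\tilde y_i\otimes\tilde y_i-E\tilde y_1\otimes\tilde y_1,\\
R_2&=E[y_1\otimes y_1\,1\{\|y_1\|^2>N\}]+\bar y\otimes\bar y .
\end{align*}
By Lemma \ref{l:chain}(i) and \eqref{ymom}, both $E\|R_1\|_2^2$ and $E\tr R_2$ are at
most $Kd(d/N)^\epsilon$. Let $r$ be the number of eigenvalues of $R_1$ below $-1/8$
plus the number of eigenvalues of $R_2$ above $1/8$. Then
$Er\le Kd(d/N)^\epsilon$, and we may assume that $r\le d$. For all $v$ in a subspace
${\mathcal V}$ of codimension at most $r$,
\begin{equation}\label{lower}
\la v,\hat Cv\ra\ge\la v,Cv\ra-\tfrac14\la v,(C+\lambda)v\ra .
\end{equation}
The intersection of ${\mathcal V}$ with the span of $v_1,\ldots,v_{2d}$ has dimension at
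least $d$. So the min--max principle gives $\hat\lambda_d\ge\lambda/2$, and Assumption
\ref{a:d} holds.

For $a\in\mathbb R^d$ let $v=\sum_{j\le d}a_j\hat\lambda_j^{-1/2}\hat v_j$. Then
$\la v,\hat Cv\ra=|a|^2$ and $\lambda\|v\|^2\le2|a|^2$. If $v\in{\mathcal V}$, then
\eqref{lower} yields $\la v,(C+\lambda)v\ra\le4|a|^2$, and therefore
\[
\la a,w_i\ra^2=N^{-1}\la X_i-\bar X_N,v\ra^2\le4|a|^2\|y_i-\bar y\|^2/N .
\]
Such vectors $a$ form a subspace of codimension at most $r$. Let $e_i$ be the squared
length of the projection of $w_i$ on its orthogonal complement. Then
$h_i\le4\|y_i-\bar y\|^2/N+e_i$, and \eqref{ortho} gives $e_i\le1$ and
$\sum_ie_i\le r$. By \eqref{ymom},
\[
\sum_ih_i^{1+\epsilon}\le KN^{-1-\epsilon}\sum_i\|y_i\|^{2+2\epsilon}+Kr
=O_P\{d(d/N)^\epsilon\},
\]
which is Assumption \ref{a:lev}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:tests}]
The variance of $\int_0^1\Gamma(1,x)\,dx$ is $2\iint\{\min(x,y)-xy\}^2dx\,dy=1/45$.
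The last statistic equals $\hat Z_N(1,x_N)/\{\sqrt2\,x_N(1-x_N)\}$ with $x_N=k/N$. All
claims now follow from \eqref{limit} and the continuity of $\Gamma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:power}]
Let $m=\lfloor d/2\rfloor$, and let $\delta'$ be the projection of $\delta$ on the span
of $\hat v_1,\ldots,\hat v_m$. Put $f_i=\la X_i-\bar X_N,\delta\ra$ and
$f_i'=\la X_i-\bar X_N,\delta'\ra$. Since $\tr\hat C=O_P(1)$, we have
$f_i'=\la a,w_i\ra_m$ for a vector $a$ with $|a|^2=O_P(N)$, and
\[
\sum_i(f_i-f_i')^2\le N\hat\lambda_{m+1}\|\delta\|^2=o_P(N).
\]
By the ergodic theorem, $N^{-1}\sum_{i\le Nx}f_i\to-x(1-\vartheta)\|\delta\|^2$ in
probability, uniformly in $x\in[\vartheta/2,\vartheta]$. The same is then true of the
$f_i'$. By the Cauchy--Schwarz inequality, $N^{-1}|\sum_{i\le Nx}w_i|_m^2$ is bounded
away from zero in probability, uniformly on this interval. As $d=o_P(N)$, it follows
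that $\hat Z_N\to\infty$ uniformly on $[1/2,1]\times[\vartheta/2,\vartheta]$.
\end{proof}

\begin{proof}[\bf Verification of Examples \ref{e:far} and \ref{e:hmm}]
We use the theorems of Cameron--Martin, Fernique and Feldman--H\'ajek, see
\citet{Bog}. In Example \ref{e:far} take $S_i=X_i$, and let $\nu$ be the law of
$\varepsilon_1$. Since $A$ is Hilbert--Schmidt, $a(y)=A^*C_\varepsilon^{-1/2}y$ is a
well defined Gaussian element of $L^2[0,1]$ under $\nu$. The transition density with
respect to $\nu$ is
\[
k(x,y)=\exp\{\la x,a(y)\ra-\|Ax\|^2/2\}.
\]
Thus $\pi$ has the $\nu$--density $\varphi(y)=\int k(x,y)\pi(dx)$, and
$p(x,y)=k(x,y)/\varphi(y)>0$. Take $F=F'=\{y:\|y\|\le r,\ \|a(y)\|\le r\}$ with $r$
large. On this set $\varphi$ is bounded above and away from zero, so Assumption
\ref{a:markov} holds. The two integrals in \eqref{mixed} are at most
$K\int e^{r\|x\|}\pi(dx)$ and $\int e^{r\|a(z)\|}\nu(dz)$, which are finite.

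Since $p>0$, the joint Gaussian law of $X_0$ and $(X_{-1},X_1)$ is equivalent to the
product of their laws. Hence the canonical correlations $\rho_k$ of this pair are less
than one and square summable. The integral with $a=b=0$ in Assumption \ref{a:chi}
equals $\prod_k(1-\rho_k^2)^{-1}$, and so it is finite. Assumption \ref{a:mom} holds
because the scores are normal. Finally,
$C=C_\varepsilon^{1/2}({\rm Id}+ACA^*)C_\varepsilon^{1/2}$, so the eigenvalues of $C$
and $C_\varepsilon$ are comparable. For Brownian innovations this gives Assumption
\ref{a:tail}.

In Example \ref{e:hmm} take $S_i=(H_i,\varepsilon_i)$. Its transition density is that of
$\{H_i\}$. In the finite case it is bounded above and away from zero. The Gaussian case
is the finite--dimensional version of the argument just given.
\end{proof}

\section{\bf Proofs of the results of Section \ref{s:sharp}}\label{s:p-sharp}

\begin{proof}[\bf Proof of Theorem \ref{t:sharp-d}]
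Orthogonal transformations of the $N$ observations which fix ${\bf 1}=(1,\ldots,1)^T$
preserve both $\hat C$ and the law of the sample. So the $d$ columns of scores span a
uniformly distributed subspace of ${\bf 1}^\perp$. It follows that
$|\sum_{i\le k}w_i|^2$ is distributed as $k(N-k)/N$ times a beta variable with
parameters $d/2$ and $(N-1-d)/2$.

With $k=1$ we get $Eh_i^2=O(d^2/N^2)$, so Corollary \ref{c:iid} applies if $d/N\to0$.
With $k=\lfloor N/2\rfloor$ we get
$\operatorname{var}\hat Z_N(1,1/2)=(1-d/N)/8+o(1)$. Since
$\operatorname{var}\Gamma(1,1/2)=1/8$, Fatou's lemma shows that \eqref{limit} forces
$d/N\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:sharp-p}]
The sequence $2,1,2^{-b},3^{-b},\ldots$ is convex and tends to zero. Hence
$1+\sum_jj^{-b}\cos(2\pi jy)$ is a nonnegative integrable function with these Fourier
coefficients, see \citet[Chapter V]{Zyg}, and so $f\ge1/2$. The standardized scores are
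$\sqrt2\cos(2\pi jS_i)$, and $\lambda_j=j^{-2}$. Thus Assumptions \ref{a:markov},
\ref{a:mom} and \ref{a:tail} hold. If $b>1/2$, then $f\in L^2$, and Theorem
\ref{t:pop} applies.

Let $b=1/2$. Then $f(y)=O(|y|^{-1/2})$ for $|y|\le1/2$, so $f\in L^q$ for $q<2$. The
scores are orthonormal eigenfunctions of the transition operator, with eigenvalues
$\rho_j=j^{-1/2}/4$. Their long--run covariance matrix is therefore diagonal, with
entries
\[
\kappa_j=(1+\rho_j)/(1-\rho_j)=1+j^{-1/2}/2+O(1/j).
\]
Fix $d$. The eigenvalues are simple, so the first $d$ empirical eigenvalues and, up to
sign, eigenfunctions are consistent. The chain is uniformly ergodic, so the normalized
CUSUM of the curves at $x=1/2$ is bounded in probability, and its first $d$ coordinates
obey the central limit theorem. Hence
\[
\hat Z_N(1,1/2)\dto\frac1{4d^{1/2}}\sum_{j=1}^d(\kappa_jN_j^2-1),
\]
where the $N_j$ are independent and standard normal. As $d\to\infty$, the right--hand
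side converges in distribution to $N(1/4,1/8)$. By a diagonal argument, so does
$\hat Z_N(1,1/2)$ if $d=d(N)$ increases slowly enough. Since $\Gamma(1,1/2)$ has mean
zero, \eqref{limit} fails.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Aston and Kirch(2012)]{AK}
J.~A.~D. Aston and C.~Kirch. Detecting and estimating changes in dependent functional
data. {\em J. Multivariate Anal.}, 109:204--220, 2012.

\bibitem[Aue et~al.(2018)]{ARS}
A.~Aue, G.~Rice and O.~S\"onmez. Detecting and dating structural breaks in functional
data without dimension reduction. {\em J. R. Stat. Soc. B}, 80:509--529, 2018.

\bibitem[Bai and Hsing(2005)]{BH}
Z.~Bai and T.~Hsing. The broken sample problem. {\em Probab. Theory Related Fields},
131:528--552, 2005.

\bibitem[Berkes et~al.(2009)]{BGHK}
I.~Berkes, R.~Gabrys, L.~Horv\'ath and P.~Kokoszka. Detecting changes in the mean of
functional observations. {\em J. R. Stat. Soc. B}, 71:927--946, 2009.

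\bibitem[Bogachev(1998)]{Bog}
V.~I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Chen and Zhang(2015)]{CZ}
H.~Chen and N.~Zhang. Graph--based change--point detection. {\em Ann. Statist.},
43:139--176, 2015.

\bibitem[de~Jong(1987)]{dJ}
P.~de~Jong. A central limit theorem for generalized quadratic forms. {\em Probab.
Theory Related Fields}, 75:261--277, 1987.

\bibitem[Fan and Li(1999)]{FanLi}
Y.~Fan and Q.~Li. Central limit theorem for degenerate U--statistics of absolutely
regular processes with applications to model specification testing.
{\em J. Nonparametr. Stat.}, 10:245--271, 1999.

\bibitem[Fremdt et~al.(2014)]{FHKS}
S.~Fremdt, L.~Horv\'ath, P.~Kokoszka and J.~G. Steinebach. Functional data analysis
with increasing number of projections. {\em J. Multivariate Anal.}, 124:313--332, 2014.

\bibitem[Han and Niles-Weed(2024)]{HNW}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures.
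arXiv:2408.09341, 2024.

\bibitem[Hart(1996)]{Hart}
J.~D. Hart. Some automated methods of smoothing time--dependent data.
{\em J. Nonparametr. Stat.}, 6:115--142, 1996.

\bibitem[Hoeffding(1951)]{Hoe}
W.~Hoeffding. A combinatorial central limit theorem. {\em Ann. Math. Statist.},
22:558--566, 1951.

\bibitem[H\"ormann and Kokoszka(2010)]{HK10}
S.~H\"ormann and P.~Kokoszka. Weakly dependent functional data. {\em Ann. Statist.},
38:1845--1884, 2010.

\bibitem[Horv\'ath et~al.(2013)]{HKR}
L.~Horv\'ath, P.~Kokoszka and R.~Reeder. Estimation of the mean of functional time
series and a two--sample problem. {\em J. R. Stat. Soc. B}, 75:103--122, 2013.

\bibitem[Jirak and Wahl(2023)]{JW}
M.~Jirak and M.~Wahl. Relative perturbation bounds with applications to empirical
covariance operators. {\em Adv. Math.}, 412:108808, 2023.

\bibitem[Kirch et~al.(2026)]{KRW}
C.~Kirch, H.~Rano\v{s}ov\'a and M.~Wendler. Fully functional weighted testing for
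abrupt and gradual location changes in functional time series. arXiv:2601.16058, 2026.

\bibitem[Mardia(1971)]{Mardia}
K.~V. Mardia. The effect of nonnormality on some multivariate tests and robustness to
nonnormality in the linear model. {\em Biometrika}, 58:105--121, 1971.

\bibitem[M\'oricz(1976)]{Mor}
F.~M\'oricz. Moment inequalities and the strong laws of large numbers.
{\em Z. Wahrsch. Verw. Gebiete}, 35:299--314, 1976.

\bibitem[Nummelin(1978)]{Num}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains.
{\em Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem[Wang et~al.(2022)]{WZVS}
R.~Wang, C.~Zhu, S.~Volgushev and X.~Shao. Inference for change points in
high--dimensional data via selfnormalization. {\em Ann. Statist.}, 50:781--806, 2022.

\bibitem[Zhang et~al.(2011)]{ZSHW}
X.~Zhang, X.~Shao, K.~Hayhoe and D.~J. Wuebbles. Testing the structural stability of
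temporally dependent functional observations and application to climate projections.
{\em Electron. J. Stat.}, 5:1765--1796, 2011.

\bibitem[Zhao and Feng(2026)]{ZF}
P.~Zhao and L.~Feng. Adaptive ridge--regularized Hotelling change--point tests for
functional data. arXiv:2607.16976, 2026.

\bibitem[Zygmund(1959)]{Zyg}
A.~Zygmund. {\em Trigonometric Series}, volume~I. Cambridge University Press, second
edition, 1959.

\end{thebibliography}

\end{document}
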